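# On the dependence of the strong stability radius on the partition of criteria in multiobjective integer linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every partition of the $m$ criteria of an integer linear programming problem into groups defines an optimality principle, and hence a strong stability radius. We ask which functions on the lattice of partitions arise in this way. We consider problems in which no criterion has ties, with any number of variables. If the criterion space carries the Chebyshev norm, then a finite positive function arises if and only if it does not decrease when groups are merged. If it carries a Hölder norm $l_q$ with $q<\infty$, the radii satisfy an additional inequality, and this description fails for $m\ge 74$. The best factor within which all such monotone functions can be realized then lies between $(m/73)^{1/q}$ and $m^{1/q}$. The Hölder norm in the solution space is arbitrary.

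**Keywords:** multiobjective problem, integer programming, parameterized optimality, strong stability radius, partition lattice, Hölder norms.

## 1 Introduction

The quantitative theory of stability in discrete optimization goes back to Leontiev [2]. It measures how far the data of a problem can move before a prescribed property of its solutions is lost. For strong stability the property is that at least one efficient solution stays efficient. The corresponding radius has been estimated for the Pareto set [3, 4, 5] and for the set of extreme solutions [6].

Emelichev and Nikulin [1] treat these two sets as the ends of one family. The criteria are split into groups, and a solution is accepted when it is Pareto optimal for some group. For each partition they bound the strong stability radius from both sides and determine when it is infinite. Other radii for principles connecting the same two sets are studied in [7, 8, 9]. Parameterizations leading from Pareto optimality to lexicographic optimality and to Nash equilibrium appear in [10, 11].

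These works study the radius for a given value of the parameter. A single problem, however, has a radius for every partition, and these numbers are not independent. We call the resulting function on the partition lattice the *profile* of the problem, and we ask:

*Which functions are profiles? In other words, what does the stability of some groupings of the criteria imply about the stability of the others?*

We have not found this question in the literature. The nearest analogues known to us involve no perturbations. They are the relations between the efficient sets of subfamilies of criteria [12], and Saari's description of the election rankings that can coexist on different subsets of candidates [13].

We study problems in which no criterion has ties. For a given feasible set, this covers almost all matrices. The profile of such a problem does not decrease when groups are merged. For the Chebyshev norm in the criterion space, we prove that this is the only restriction on finite profiles. For every other Hölder norm $l_q$ we find a further restriction, which links groups of sizes one, two and three. We also show that a monotone function can be separated from all these profiles by a factor of order $m^{1/q}$, and by no more. The realizing problems are general integer problems, not Boolean ones. They have exponentially many variables, which is unavoidable for exact realization.

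Section 2 fixes the notation. Section 3 contains the lemmas, including the construction (Lemma 4) and the new inequality (Lemma 7). The main theorem is given in Section 4. Section 5 draws consequences and shows why the assumptions are needed.

## 2 Main definitions and problem formulation

Let $m\ge2$ and $N_m=\{1,\dots,m\}$. Let $X\subset\mathbf Z^n$ be a finite set with $|X|\geq 2$, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$. The problem $(X,C)$ is
$$Cx\to\min_{x\in X}.$$

For $\emptyset\ne I\subseteq N_m$, let $C_I$ consist of the rows with indices in $I$. Its Pareto set $P(C_I)$ consists of those $x\in X$ for which no $x'\in X$ satisfies $C_Ix'\le C_Ix$ and $C_Ix'\ne C_Ix$.

Let $\Pi_m$ be the set of partitions of $N_m$ into nonempty groups. We write $\sigma\le\pi$ if every group of $\sigma$ is contained in a group of $\pi$. The partition into singletons is denoted by $\hat0$. The partition consisting of a group $I$ and singletons is denoted by $[I]$. A function $h$ on $\Pi_m$ is *isotone* if $\sigma\le\pi$ implies $h(\sigma)\le h(\pi)$. As in [1], the set of $\sigma$-efficient solutions is
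$$G(C,\sigma)=\bigcup_{I\in\sigma}P(C_I).$$

For $p,q\in[1,\infty]$, put $\|C\|_{pq}=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$, and define $p^*$ by $1/p+1/p^*=1$. The strong stability radius of [1] can be written as
$$\rho(\sigma)=\inf\{\|D-C\|_{pq}:\ D\in\mathbf R^{m\times n},\ G(D,\sigma)\cap G(C,\sigma)=\emptyset\},\tag{1}$$
where $\inf\emptyset=\infty$. The function $\rho$ on $\Pi_m$ is the *profile* of $(X,C)$.

A matrix, and the corresponding problem, is *tie-free* if each row takes pairwise different values on $X$. The tie-free matrices form an open dense set of full measure. For such a matrix, domination on $I$ means strict inequality in every row of $I$. Therefore
$$I\subseteq J\ \Rightarrow\ P(C_I)\subseteq P(C_J),\qquad \sigma\le\pi\ \Rightarrow\ G(C,\sigma)\subseteq G(C,\pi).\tag{2}$$
Small perturbations of a tie-free matrix preserve the order of $X$ in each row, so its profile is positive.

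For $m\geq3$ and $j=1,2,3$, put
$$\alpha_j=\min_{|I|=j}\rho([I]),\qquad \beta_j=\max\{\rho(\sigma):\ |I|\le j\text{ for all }I\in\sigma\}.$$

Finally, let $\Lambda_m(p,q)$ be the infimum of the numbers $\Lambda$ with the following property: for every isotone $h:\Pi_m\to(0,\infty)$ there is a tie-free problem, with any number of variables, whose profile satisfies $h\le\rho\le\Lambda h$.

## 3 Lemmas

The first lemma uses the familiar device of regularizing criteria by a small multiple of their sum (cf. [4]).

**Lemma 1.** *For any $D\in\mathbf R^{m\times n}$ and $\pi\in\Pi_m$, there are tie-free matrices $\tilde D$ arbitrarily close to $D$ such that $P(\tilde D_I)\subseteq P(D_I)$ for all $I\in\pi$.*

**Proof.** For every $I\in\pi$, add $\eta\sum_{j\in I}D_j$ to each row with index in $I$, where $\eta>0$ is small. If $x'$ dominated $x$ on $I$, then $x'$ is now strictly better in every row of $I$. These finitely many strict inequalities survive a further small change that makes the matrix tie-free. □

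**Lemma 2.** *For all $p,q\in[1,\infty]$, the profile of a tie-free problem is isotone.*

**Proof.** Let $\sigma\le\pi$ and $G(D,\pi)\cap G(C,\pi)=\emptyset$. Take $\tilde D$ from Lemma 1. By (2), we have $G(\tilde D,\sigma)\subseteq G(\tilde D,\pi)\subseteq G(D,\pi)$ and $G(C,\sigma)\subseteq G(C,\pi)$. Hence $G(\tilde D,\sigma)\cap G(C,\sigma)=\emptyset$. Letting $\tilde D\to D$ gives $\rho(\sigma)\le\|D-C\|_{pq}$. □

**Lemma 3.** *Let $U$ be a nonempty finite set with a linear order $\lhd$, let $*$ be an additional index, and let $p\in[1,\infty]$. There are a nonnegative integer column $d$ and a nonnegative real row $\varphi$, both indexed by $U\cup\{*\}$, such that:*

- *$d_*>0$, and $d_u>0$ for some $u\in U$;*
- *$\|\varphi\|_p=1$ and $\varphi d=\|d\|_{p^*}$;*
- *the numbers $\varphi_u$, $u\in U$, are positive and strictly decrease along $\lhd$.*

**Proof.** List $U$ in the order $\lhd$, put $*$ last, and let $\nu=(|U|,\dots,2,1)$.

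For $1<p<\infty$, take $d=(\nu,1)^T$ and $\varphi_j=(d_j/\|d\|_{p^*})^{p^*-1}$. For $p=1$, take $d=(1,\dots,1)^T$ and $\varphi=(\nu/\|\nu\|_1,0)$. For $p=\infty$, take $d=(1,0,\dots,0,1)^T$ and $\varphi=(\nu/|U|,1)$. □

**Lemma 4.** *Let $p\in[1,\infty]$ and $q=\infty$. Every isotone function $h:\Pi_m\to(0,\infty)$ is the profile of a tie-free problem.*

**Proof.** The construction uses three main kinds of solutions.

- A *detector* is efficient exactly when two given criteria share a group. Each partition $\tau\ne\hat0$ receives a cluster of detectors, which are all $\sigma$-efficient exactly when $\tau\le\sigma$.
- *Guards* force a perturbation that destroys $G(C,\sigma)$ to leave some point associated with the cluster of $\sigma$ efficient.
- That point can then only be a *shadow*, which is an initially dominated copy of a detector. Making it efficient costs at least $h(\sigma)$.

*Step 1. Labels.* For every $\tau\ne\hat0$, fix an index $k(\tau)$ in a group of $\tau$ with at least two elements. A detector is a pair $(\tau,f)$, where $f$ is a two-element subset of a group of $\tau$. The detectors with the same $\tau$ form a cluster of *type* $\tau$ with *owner* $k(\tau)$.

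Add labels $\kappa_1,\dots,\kappa_m$. Each of them forms a separate cluster of type $\hat0$ with owner 1. Let $U$ be the union of all clusters, and let $N=|U|$. Add one more label $\omega$, of type $\hat0$ with owner 1, and put $B=U\cup\{\omega\}$. The type and the owner of $b\in B$ are denoted by $\tau(b)$ and $k(b)$.

Number the clusters by distinct positive integers, and let $t(u)$ be the number of the cluster containing $u$. For $i\in N_m$ and $u\in U$, put
$$v_i(u)=\begin{cases}-t(u)&\text{if }k(u)=i,\\ \ \ \,t(u)&\text{otherwise.}\end{cases}$$
The function $v_i$ is constant on each cluster and takes different values on different clusters. An *$i$-guard* is a quadruple $(i,w,u,u')$ with $w,u,u'\in U$ and $v_i(u)<v_i(u')$. Let $\Gamma$ be the set of all guards.

For each $\pi\in\Pi_m$, choose a *$\pi$-leader* in every cluster. If the type $\tau$ of the cluster satisfies $\tau\not\le\pi$, choose a detector $(\tau,f)$ such that $f$ lies in no group of $\pi$. Otherwise choose any member. Let $\lhd_{i\pi}$ be a linear order on $U$ that lists the clusters by increasing $v_i$ and puts the $\pi$-leader first within each cluster.

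*Step 2. Coordinates and constants.* The space $\mathbf R^n$ has the following distinct coordinates:

- a private coordinate for each $b\in B\cup\Gamma$, with unit vector $e_b$;
- a shared coordinate for each $u\in U$, with unit vector $s(u)$;
- a coordinate $*_{i\pi}$ for each $i\in N_m$ and $\pi\in\Pi_m$.

Apply Lemma 3 to the order $\lhd_{i\pi}$, using the shared coordinates and $*_{i\pi}$. Extend the resulting vectors by zeros and call them $d^{i\pi}$ and $\varphi^{i\pi}$. Multiplying $d^{i\pi}$ by a positive integer preserves the properties in Lemma 3. We may therefore assume that, for each $i$, the numbers $h(\pi)\|d^{i\pi}\|_{p^*}$, $\pi\in\Pi_m$, are distinct.

All products $\varphi^{i\pi}d^{k\pi}$ are positive. Hence we can choose numbers $c_i^{k\pi}$, distinct as $\pi$ varies with $i$ and $k$ fixed, such that
$$0<c_i^{k\pi}\le h(\pi)\,\varphi^{i\pi}d^{k\pi},\qquad c_k^{k\pi}=h(\pi)\|d^{k\pi}\|_{p^*}.\tag{3}$$
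Put
$$R=2\max h,\qquad E=R\Big(1+2\max_{k,\pi}\|d^{k\pi}\|_{p^*}\Big),\qquad A=14N+|\Gamma|.$$
Choose a positive integer $M$ so large that, for all $i$ and $\pi$,
$$\frac ME\,h(\pi)\,(\varphi^{i\pi}_u-\varphi^{i\pi}_{u'})\ge2A\quad\text{whenever }u\lhd_{i\pi}u'.\tag{4}$$
Finally, put $H=A+4M$.

*Step 3. The problem.* Put $s(\omega)=0$. For a guard $g=(i,w,u,u')$, put $s(g)=s(w)+s(u')-s(u)$. The set $X\subset\mathbf Z^n$ consists of the points
$$x(b)=e_b+Ms(b),\qquad b\in B\cup\Gamma,$$
and the shadows
$$x(b)+d^{k(b)\pi},\qquad b\in B,\quad\pi\ge\tau(b).$$
We say that $x(b)$ and its shadows *belong to* the label $b$.

Number the elements of $U$ by $j(u)\in\{1,\dots,N\}$, and those of $\Gamma$ by $j(g)\in\{1,\dots,|\Gamma|\}$. Define $y(b)\in\mathbf Z^m$ by the following table, in which $j=j(b)$.

| Label $b$ | Special components | All other components |
|---|---|---|
| detector $(\tau,\{i,i'\})$, $i<i'$ | $y_i=j,\ \ y_{i'}=-j$ | $4N+j$ |
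| $\kappa_i$ | $y_i=-2N-j$ | $2N+j$ |
| $i$-guard | $y_i=-14N-j$ | $H+j$ |
| $\omega$ | $y_1=-3H$ | $3H$ |

In the matrix $C$, the private column of $b$ equals $Ey(b)$, and the shared columns are zero. The column $*_{k\pi}$ is determined by the equalities $C_id^{k\pi}=c_i^{k\pi}$, $i\in N_m$.

In each row the numbers $y_i(b)$ are distinct integers. The shadows of $x(b)$ exceed it by distinct amounts, which lie in $(0,E)$ by (3) and Hölder's inequality. Hence $C$ is tie-free. It has three further properties.

(P1) *No shadow lies in any $P(C_I)$.* Indeed, it is worse than the corresponding point $x(b)$ in every row. For the same reason, shadows can be ignored when we look for dominating points.

(P2) *For a detector $u=(\tau,f)$, we have $x(u)\in P(C_I)$ if and only if $f\subseteq I$.* Let $f=\{i,i'\}$. The only labels with $y_i\le N$ and $y_{i'}\le N$ are the detectors with the same $f$. These are mutually incomparable on $f$. So $x(u)\in P(C_f)$, and (2) applies. Conversely, $x(\kappa_i)$ is better than $x(u)$ in every row except $i'$, and $x(\kappa_{i'})$ is better in every row except $i$.

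(P3) *If $g$ is an $i$-guard, $i\in I$ and $|I|\ge2$, then $x(g)\in P(C_I)$.* A label with a smaller $y_i$ is either an $i$-guard with a larger number or, for $i=1$, the label $\omega$. Each of these is worse than $g$ in all other rows.

*Step 4. Bounded perturbations.* Let $\|D-C\|_{p\infty}\le R$, and put $\xi_i(b)=\frac ME(D_i-C_i)s(b)$. By Hölder's inequality and the choice of $E$, every point $x$ belonging to $b$ satisfies
$$\Big|\frac{D_ix}{E}-y_i(b)-\xi_i(b)\Big|\le1.\tag{5}$$
For $u\in U$ we have $|\xi_i(u)|\le M$ and $-3N\le y_i(u)\le5N$. Also $|\xi_i(g)|\le3M$ for $g\in\Gamma$, and $\xi_i(\omega)=0$. Thus (5) gives the following facts about $D$.

(a) In every row other than $i$, an $i$-guard is worse than all points belonging to labels in $U$.

(b) The points belonging to $\omega$ are better than all remaining points in row 1, and worse than all remaining points in every other row.

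(c) If $u,u'\in U$ and $\xi_i(u')-\xi_i(u)>8N+2$, then in row $i$ every point belonging to $u$ is better than every point belonging to $u'$.

*Step 5. The inequality $\rho(\sigma)\le h(\sigma)$.* For $0<\varepsilon<1$, put
$$D_i=C_i-(1+\varepsilon)h(\sigma)\varphi^{i\sigma},\qquad i\in N_m.$$
Then $\|D-C\|_{p\infty}=(1+\varepsilon)h(\sigma)\le R$. By (3), $D_id^{k\sigma}<0$ for all $i$ and $k$. By (4), $\xi_i(u')-\xi_i(u)\ge2A>8N+2$ whenever $u\lhd_{i\sigma}u'$.

By (P1), every element of $G(C,\sigma)$ has the form $x(b)$. In each of the following cases we find a point that is better than $x(b)$ in all rows of $D$.

- Let $b=(i,w,u,u')$ be a guard. Then $u\lhd_{i\sigma}u'$, and (5) gives
$$D_i(x(b)-x(w))/E\ge-A-5N+2A-2>0.$$
In the other rows, $x(w)$ is better by (a).
- Let $b\in B$ and $\tau(b)\le\sigma$. Then the shadow $x(b)+d^{k(b)\sigma}$ lies in $X$ and is better in all rows.
- Let $b$ be a detector with $\tau(b)\not\le\sigma$. By (P2), the $\sigma$-leader $u$ of its cluster has $x(u)\notin G(C,\sigma)$, so $u\ne b$. Hence $u\lhd_{i\sigma}b$ for every $i$, and $x(u)$ is better in all rows by (c).

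Thus $G(C,\sigma)\cap G(D,\sigma)=\emptyset$. Letting $\varepsilon\to0$ gives $\rho(\sigma)\le h(\sigma)$.

*Step 6. The inequality $\rho(\sigma)\ge h(\sigma)$.* Suppose that $\|D-C\|_{p\infty}<h(\sigma)$ and
$$G(C,\sigma)\cap G(D,\sigma)=\emptyset.\tag{6}$$
By Lemma 1 we may assume that $D$ is tie-free. If $b\in B$ has type $\sigma$ and owner $k$, then for every $\pi\ge\sigma$, isotonicity of $h$ and (3) give
$$D_kd^{k\pi}\ge\big(h(\pi)-\|D_k-C_k\|_p\big)\|d^{k\pi}\|_{p^*}>0.\tag{7}$$
So in row $k$ of $D$, the point $x(b)$ is still better than all its shadows.

If $\sigma=\hat0$, then (b) and (7) show that $x(\omega)$ minimizes both $C_1$ and $D_1$. This contradicts (6).

Let $\sigma\ne\hat0$. Put $k=k(\sigma)$, choose $l\ne k$ in the same group of $\sigma$, and let $K=\{k,l\}$. By (2), $P(D_K)\subseteq G(D,\sigma)$. We claim that for each $i\in K$,
$$v_i(u)<v_i(u')\ \Rightarrow\ \xi_i(u')-\xi_i(u)>8N+2.\tag{8}$$

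To prove this, let $x^*$ minimize $D_i$ among the points not belonging to $\omega$. Since $K$ contains a row other than 1, fact (b) gives $x^*\in P(D_K)$. By (P3) and (6), $x^*$ is not an $i$-guard. By (a), it is not any other guard. So it belongs to some $w\in U$.

If $v_i(u)<v_i(u')$, then $x^*$ is better in row $i$ than the guard $(i,w,u,u')$. By (5),
$$-3N+\xi_i(w)-1<-14N+\xi_i(w)+\xi_i(u')-\xi_i(u).$$
Hence $\xi_i(u')-\xi_i(u)>11N-1\ge8N+2$, which proves (8). Together with (c), this shows that rows $k$ and $l$ of $D$ order the clusters according to $v_k$ and $v_l$, respectively.

Now let $x^0$ minimize $D_k$ among the points belonging to the cluster of type $\sigma$. By (7), $x^0=x(u)$ for a detector $u=(\sigma,f)$. Hence $x^0\in G(C,\sigma)$ by (P2).

Suppose that some $x'$ dominates $x^0$ with respect to $D_K$. By (a) and (b), $x'$ belongs to some $u'\in U$. By the choice of $x^0$, the label $u'$ lies in another cluster. Row $k$ then gives $v_k(u')<v_k(u)=-t(u)$, so $k(u')=k$ and $t(u')>t(u)$. But then $v_l(u')=t(u')>t(u)=v_l(u)$, so $x'$ is worse than $x^0$ in row $l$.

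Thus $x^0\in P(D_K)\subseteq G(D,\sigma)$, contrary to (6). □

We now turn to $q<\infty$. For a nonempty set $I\subseteq N_m$, not necessarily a group of $\sigma$, put
$$r(I,\sigma)=\inf\{\|D_I-C_I\|_{pq}^q:\ P(D_I)\cap G(C,\sigma)=\emptyset\}.$$
We write $r(i,\sigma)$ for $r(\{i\},\sigma)$. For $x\in X$, let $\gamma_i(x)$ be the infimum of $\|c-C_i\|_p^q$ over all rows $c$ whose unique minimizer on $X$ is $x$.

**Lemma 5.** *Let $C$ be tie-free and $q<\infty$. Then $r(I,\sigma)$ is isotone in $\sigma$, and*
$$\rho(\sigma)^q=\sum_{I\in\sigma}r(I,\sigma)\ge\sum_{i\in N_m}r(i,\sigma),\qquad r(i,\sigma)=\min_{x\notin G(C,\sigma)}\gamma_i(x).$$

**Proof.** Isotonicity follows from (2). The condition in (1) is imposed on each group separately, and $\|\cdot\|_{pq}^q$ is additive over rows. This gives the first equality.

By Lemma 1, the infimum defining $r$ may be restricted to tie-free matrices. For these, each row $i\in I$ has a unique minimizer, which lies in $P(D_I)$. This gives the inequality and the last formula. □

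The next lemma combines a weighted pigeonhole argument with the observation behind Fagin's algorithm [14]: once an object has been seen in several sorted lists, it dominates every object not yet seen in any of them.

**Lemma 6.** *Let $C$ be tie-free, let $J\subseteq N_m$ with $|J|\ge3$, and let $\mu$ be a finite nonnegative measure on $X$. There are a three-element set $T\subseteq J$, a point $x\in X$ and a set $L\subseteq X$ such that*
$$P(C_T)\subseteq L\cup\{x\},\qquad\mu(L)\le6\mu(X)/|J|.$$

**Proof.** If $\mu(X)=0$, take $L=X$. Otherwise put $\lambda=2\mu(X)/|J|<\mu(X)$, and define
$$L_i(x)=\{x'\in X:C_ix'<C_ix\},\qquad S_i=\{x\in X:\mu(L_i(x))\le\lambda\}.$$
The set $S_i$ is an initial segment of the order given by row $i$. Either $S_i=X$, or $S_i=L_i(x)$ for the first point $x$ outside $S_i$. In both cases $\mu(S_i)>\lambda$.

Hence $\sum_{i\in J}\mu(S_i)>2\mu(X)$, so some point $x$ lies in $S_i$ for three indices $i\in J$. Let $T$ consist of these indices, and let $L=\bigcup_{i\in T}L_i(x)$. Then $\mu(L)\le3\lambda$, and $x$ dominates on $T$ every point outside $L\cup\{x\}$. □

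**Lemma 7.** *Let $m\ge3$, $p\in[1,\infty]$ and $q<\infty$. For every tie-free problem with $\beta_3<\infty$, the inequality*
$$\alpha_j^q\le\beta_{j-1}^q+\frac{72}{m}\,\beta_j^q\tag{9}$$
*holds for at least one $j\in\{2,3\}$.*

**Proof.** Suppose that (9) fails for both values of $j$. Since $\alpha_j\le\beta_j$, we have $m>72$. All partitions considered below have groups of size at most three. Their radii are therefore finite, and their efficient sets differ from $X$.

For each $i$, let $Z_i$ consist of two points of $X\setminus G(C,\hat0)$ with the smallest values of $\gamma_i$. If $X\setminus G(C,\hat0)$ has only one point, let $Z_i$ consist of that point. By Lemma 5, for the partitions under consideration,
$$|Z_i\cap G(C,\sigma)|\le1\ \Rightarrow\ r(i,\sigma)=\min\{\gamma_i(x):x\in Z_i\setminus G(C,\sigma)\}.\tag{10}$$

We build two partitions $\sigma_2$ and $\sigma_3$, both initially equal to $\hat0$. At each step, for one $j\in\{2,3\}$, we merge $j$ singletons of $\sigma_j$ into a group. Consider
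$$\Phi=\sum_{j=2}^3\beta_j^{-q}\Big(\sum_{I\in\sigma_j,\ |I|=j}r(I,\sigma_j)+\sum_{i\in N_m}r(i,\sigma_j)\Big).$$
By Lemma 5, $0\le\Phi\le4$ at all times.

Let $J$ be the set of indices that are singletons in both current partitions. We show that if $|J|\ge m/2$, then some step increases $\Phi$ by more than $24/m$. Each step removes at most three indices from $J$, so more than $m/6$ such steps can be made. This will contradict $\Phi\le4$.

Put
$$w_i=\sum_{j=2}^3\beta_j^{-q}\,r(i,\sigma_j),\qquad\mu(\{z\})=\sum_{i:\ z\in Z_i}w_i\quad(z\in X).$$
Then $\sum_iw_i\le2$ and $\mu(X)\le4$. Take $T$, $x$ and $L$ from Lemma 6, and let $F=\{i\in N_m:Z_i\cap L\ne\emptyset\}$. We have
$$\sum_{i\in F}w_i\le\mu(L)\le48/m.\tag{11}$$

Choose a chain $I_1\subset I_2\subset I_3=T$ with $|I_j|=j$. By (2), the sets $P(C_{I_j})$ increase with $j$. Hence there is $j\in\{2,3\}$ such that $x$ lies in both or in neither of $P(C_{I_{j-1}})$ and $P(C_{I_j})$. Write $I=I_j$ and $I'=I_{j-1}$.

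By (2), $G(C,[I])=G(C,\hat0)\cup P(C_I)$, and the same holds for $I'$. Therefore, for $i\notin F$, the sets $Z_i\cap G(C,[I])$ and $Z_i\cap G(C,[I'])$ are contained in $\{x\}$ and coincide. By (10), $r(i,[I])=r(i,[I'])$ for these $i$. Lemma 5 now gives
$$\begin{aligned}\alpha_j^q\le\rho([I])^q&\le r(I,[I])+\sum_{i\in F}r(i,[I])+\sum_{i\notin F}r(i,[I'])\\&\le r(I,[I])+\sum_{i\in F}r(i,[I])+\beta_{j-1}^q.\end{aligned}\tag{12}$$

Merge the elements of $I$ into a group of $\sigma_j$. The new partition lies above both $[I]$ and the old $\sigma_j$. So no term of $\Phi$ decreases, and a new term for $I$ appears. By (11) and (12), with $\sigma_j$ still denoting the old partition, $\Phi$ increases by at least
$$\beta_j^{-q}\Big(r(I,[I])+\sum_{i\in F}\big(r(i,[I])-r(i,\sigma_j)\big)\Big)\ge\frac{\alpha_j^q-\beta_{j-1}^q}{\beta_j^q}-\frac{48}m>\frac{24}m.$$
This is the required step. □

Inequality (9) has a simple meaning when $m$ is large. Suppose that forming any one pair makes the problem much more stable than using singletons. Suppose also that forming any one triple makes it much more stable than any grouping into pairs. Then one of these gains must accumulate: for $j=2$ or $j=3$, the radius $\beta_j$ exceeds $\alpha_j$ by a factor of order at least $m^{1/q}$.

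## 4 Main result

**Theorem 1.** *Let $m\ge2$ and $p\in[1,\infty]$.*

1. *If $q=\infty$, then a function $h:\Pi_m\to(0,\infty)$ is the profile of a tie-free problem if and only if it is isotone.*
2. *If $1\le q<\infty$, then the profile of every tie-free problem is isotone, and*
$$\Big(\frac m{73}\Big)^{1/q}\le\Lambda_m(p,q)\le m^{1/q}.$$

**Proof.** Statement 1 follows from Lemmas 2 and 4. Isotonicity in statement 2 is Lemma 2.

For the upper bound, take an isotone $h$ and the problem constructed for it in Lemma 4. The set of matrices $D$ in (1) does not depend on the norm, and
$$\|D-C\|_{p\infty}\le\|D-C\|_{pq}\le m^{1/q}\|D-C\|_{p\infty}.$$
Hence the profile of this problem in the norm $\|\cdot\|_{pq}$ satisfies $h\le\rho\le m^{1/q}h$.

For the lower bound we may assume $m\ge74$, since $\Lambda_m(p,q)\ge1$. Consider the isotone function
$$h(\sigma)=m^{\max\{|I|:\ I\in\sigma\}}.\tag{13}$$
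Suppose that a tie-free problem satisfies $h\le\rho\le\Lambda h$. Then $\alpha_j\ge m^j$ and $\beta_j\le\Lambda m^j$ for $j=1,2,3$. By Lemma 7, for some $j\in\{2,3\}$,
$$m^{jq}\le\Lambda^qm^{(j-1)q}+\frac{72}m\,\Lambda^qm^{jq}.$$
Therefore $1\le\Lambda^q(m^{-q}+72/m)\le73\Lambda^q/m$, as required. □

## 5 Corollaries

For $m\ge74$ and $q<\infty$, the function (13) is not the profile of a tie-free problem. So Theorem 1 singles out the Chebyshev norm.

**Corollary 1.** *Let $m\ge74$ and $p,q\in[1,\infty]$. All isotone functions $\Pi_m\to(0,\infty)$ are profiles of tie-free problems if and only if $q=\infty$.*

The possible strict rankings of partitions by stability, on the other hand, do not depend on the norms.

**Corollary 2.** *Let $p,q\in[1,\infty]$ and $K>1$. Let $\pi_1,\pi_2,\dots$ be any listing of $\Pi_m$ in which each partition comes after its proper refinements. Then some tie-free problem has a finite profile with $\rho(\pi_{t+1})\ge K\rho(\pi_t)$ for all $t$.*

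**Proof.** The function $h(\pi_t)=(Km)^t$ is isotone. The proof of Theorem 1 gives a problem with $h\le\rho\le mh$. □

In particular, fewer groups need not mean greater stability. For $m=4$, the radius of $\{1,2\},\{3\},\{4\}$ can exceed that of $\{1,3\},\{2,4\}$ by any factor.

The size of the construction is optimal up to a polynomial.

**Corollary 3.** *Let $q=\infty$. Every isotone $h:\Pi_m\to(0,\infty)$ is the profile of a tie-free problem with $n=O(m^7|\Pi_m|^3)$ variables. For almost every such $h$, every tie-free problem with profile $h$ has $n\ge|\Pi_m|/m$.*

**Proof.** In Lemma 4 we have $N\le m^2|\Pi_m|$ and $|\Gamma|\le mN^3$. This gives the first statement.

For the second, fix $X\subset\mathbf Z^n$ and the $m$ orders that the rows of $C$ induce on $X$. All sets $G(C,\sigma)$ are then fixed. By (1), each $\rho(\sigma)$ is the distance from $C$ to a fixed set. The profile, if finite, is therefore a Lipschitz function of $C\in\mathbf R^{mn}$. When $mn<|\Pi_m|$, its image has measure zero in $\mathbf R^{\Pi_m}$. There are only countably many choices of $X$ and of the orders. □

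Finally, neither assumption in statement 1 of Theorem 1 can be dropped.

**Remark 1.** With ties, a profile need not be isotone. Let $X=\{(0,0)^T,(1,0)^T,(0,1)^T\}$, $C_1=(0,3)$ and $C_2=(1,3)$. Then $G(C,\hat0)$ consists of the first two points. To destroy both, the third point must become the only minimizer of row 1, so $\rho(\hat0)\ge3$. The Pareto set consists of the origin, which becomes dominated when $C_2$ is replaced by $(-\varepsilon,3)$ with $\varepsilon>0$. Hence $\rho([N_2])\le1$.

**Remark 2.** Infinite values, which correspond to the degenerate case of [1], obey further restrictions for all $p$ and $q$. We have $\rho(\sigma)<\infty$ if and only if some vertex of $\operatorname{conv}X$ lies outside $G(C,\sigma)$. Indeed, such a vertex can be made the unique minimizer of all rows. Conversely, $D$ in (1) may be taken tie-free, and then the minimizer of any row is such a vertex.

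Let $C$ be tie-free, and suppose that $\rho([I])=\infty$ whenever $|I|\ge m/2$. If two vertices lay outside $G(C,\hat0)$, one of them would be worse than the other on a set $I$ of at least $m/2$ rows. This would give $\rho([I])<\infty$. So there is at most one such vertex, and $\rho(\sigma)$ is finite as soon as $\rho([I])$ is finite for all $I\in\sigma$.

For $m\ge5$, consider the function equal to 1 on $\hat0$, $[\{1,2\}]$ and $[\{3,4\}]$, and to $\infty$ elsewhere. It is isotone, but by the above it is not the profile of a tie-free problem.
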